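# How close can a calibrated forecaster come to Blackwell's target?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster (1999) calibrates forecasts of a binary event by approaching the set in which each of $m$ equal bins contains its own empirical frequency. The optimal expected distance to this set after $T$ rounds is of order $T^{-1/2}$. How small can the distance be at the forecaster's best moments? For fixed $m$, against an opponent who sees past forecasts, I find the exact exponent. Let $a_2=0$, and let $a_m=2^{-1-1/\lfloor m/2\rfloor}$ for $m\ge3$. For each $b>a_m$ there is a calibrated rule, randomizing only between adjacent forecasts, that almost surely comes within $T^{b-1}$ of the set infinitely often. For $m\ge3$ and $b<a_m$, the opponent can almost surely keep every rule at least that far away from some time on. Foster's own rule, with ties broken deterministically, can be kept at a distance of order $T^{-1/2}$. *Journal of Economic Literature* Classification Numbers: C70, C73, C53.

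Key words: Calibration, approachability, internal regret, optional stopping.

---

Picture a subject whose probability forecasts are being sorted into ten bins. She would like the frequency of the event in each bin to lie inside that bin. Suppose she may keep the score herself and decide when the experiment ends, provided it does not end too early. If the events are produced by an opponent, does waiting for a good moment help her? It turns out to help by a power of the sample size, and the power depends on the number of bins.

Foster and Vohra (1998) showed that calibration can be guaranteed against an opponent. Foster (1999) derived this from the approachability theorem of Blackwell (1956), using a rule that randomizes only between neighboring forecasts. The expected distance to his target set is $O(T^{-1/2})$. Perchet and Mannor (2013) studied when that rate is optimal in approachability, and Gupta and Ramdas (2022) proved that it is optimal for calibration on a fixed grid. Qiao and Valiant (2021), Dagan et al. (2025) and Dai and Fishelson (2026) let the grid grow with $T$. These bounds concern the error at a prescribed time. Foster remarks that the average payoff might move in and out of the target, but I know of no earlier result on how near it can be brought infinitely often.

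Fix $m\ge2$, and put $\theta_i=i/m$ and $\gamma=1/(2m)$. In round $t$ the statistician chooses a bin $i\in\{1,\dots,m\}$, meaning that she forecasts its midpoint $f_t=M(i)=\theta_i-\gamma$. Simultaneously nature chooses $X_t\in\{0,1\}$. Both may randomize, and both see all past forecasts and outcomes. The total excess and deficit of bin $i$ are

$$E_i(T)=\sum_{t\le T}(X_t-\theta_i)I_{f_t=M(i)},\qquad D_i(T)=\sum_{t\le T}(\theta_{i-1}-X_t)I_{f_t=M(i)}.$$

If bin $i$ has been used $\nu_i$ times, then $E_i+D_i=-\nu_i/m$, and each of the two is at least $-\nu_i$. Foster's target set $C$ is the orthant in which all $2m$ coordinates are nonpositive. The sup-norm distance from the average payoff to $C$ is $R_T/T$, where

$$R_T=\max\{0,\ E_1(T),\ D_1(T),\ \dots,\ E_m(T),\ D_m(T)\}.$$

The $L_1$ calibration score is at most $\gamma+mR_T/T$. Also, up to factors depending on $m$, $R_T$ is the largest internal regret of the forecasts under quadratic loss.

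Since $D_1$ and $E_m$ are never positive, the coordinates that matter come in pairs. For $1\le j\le m-1$, *boundary* $j$ has lower bin $j$, upper bin $j+1$, and coordinates $E_j$ and $D_{j+1}$. A rule is *adjacent* if, after every history, it randomizes only between the two bins of one boundary. Replacing $X$ by $1-X$ reverses the bins and exchanges excesses with deficits. I call this symmetry the *mirror image*.

Foster's rule forecasts a bin with $E_i\le0$ and $D_i\le0$ if there is one (case 1). Otherwise it finds a boundary with $E_j>0$ and $D_{j+1}>0$. It then forecasts the lower bin with probability $D_{j+1}/(E_j+D_{j+1})$, and the upper bin with the remaining probability (case 2).[^1] Waiting does this rule no good.

[^1]: This is the rule that Foster's proof analyzes. Its displayed statement has $M(i^*+1)$ in place of $M(i^*-1)$, and has the two probabilities interchanged.

**Proposition 1** *Against Foster's rule with deterministic tie-breaking, nature can ensure that $\liminf R_T/\sqrt T>0$ almost surely.*

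*Proof.* Nature plays 1 when the rule is about to use case 1 with bin 1, or case 2 with boundary 1. Otherwise it plays 0. Bin 1 sees only ones, and bins above 2 see only zeros. So each of these bins is used in case 1 at most once, and no boundary above 2 is ever used.

Bin 2 sees a one only when $D_2>0$. Hence $D_2>-1$ always, and $E_2<1-\nu_2/m$. All coordinates are multiples of $1/m$, so each use of boundary 2 selects bin 2 with probability at least $1/(m+1)$. Therefore boundary 2 is almost surely used only finitely often.

From some time on, every round either uses case 1 with bin 2, which raises $D_2$ by $1/m$, or uses boundary 1. At least one round in every $m+1$ is of the second kind. Such a round raises $E_1$ by $1-1/m$ with probability at least $1/(1+mE_1)$, and $E_1$ never falls. The number of these rounds needed for $k$ rises is dominated by a sum of independent geometric variables with means $1+mi$, $0\le i<k$. This sum is almost surely $O(k^2)$. ∎

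Other rules do better. Put

$$r=\lfloor m/2\rfloor,\qquad \kappa=2^{1/r},\qquad a_2=0,\qquad a_m=\frac1{2\kappa}\quad(m\ge3).$$

**Theorem 1** *(i) For every $b>a_m$ there is an adjacent rule such that, against every strategy of nature, almost surely $R_T\le T^{1/2+o(1)}$ as $T\to\infty$, and $R_T\le T^b$ for infinitely many $T$.*

*(ii) For $m\ge3$ and every $b<a_m$, nature has a strategy such that, against every rule, adjacent or not, almost surely $R_T\ge T^b$ for all sufficiently large $T$.*

Thus $a_3=1/4$ and $a_4=a_5\approx0.354$, and ten bins give $a_{10}=2^{-6/5}\approx0.435$. The good times in (i) are random, so there is no conflict with the lower bound at a fixed time. The rule in (i) is found by backward induction, and I make no claim that it is efficient. Nothing is asserted at $b=a_m$.

Here is the intuition for the formula. If nature stays at one boundary, luck eventually erases the error there. So nature must move on, leaving behind an error that cannot be repaired. A visit of length $\tau$ leaves an error of about $\sqrt\tau$. It also lets the statistician build a reserve of order $\tau$, which noise takes $\tau^2$ rounds to wear down. Hence the lengths of successive visits to one boundary must square. Neighboring boundaries share a bin, so nature has only $r$ independent places to visit. The best it can do is make an error of size $\sqrt T$ last until time $T^\kappa$.

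Three ideas in the proof are borrowed. Moving so that an error cannot be repaired is the sidestepping of Qiao and Valiant (2021). Forecasting untruthfully to improve one's record is their "cover-up," and the "backcasting" of Foster and Hart (2021). Lemma 1 below is the minimax argument of Hart (2022), applied to one boundary at a time.

Both halves of the proof use the same estimate. Call a set of rounds a *category* if membership is decided before $X_t$ is drawn. Let $p_t$ be the conditional probability that $X_t=1$. By the Azuma–Hoeffding inequality, the sum over the first $k$ rounds of a category satisfies

$$\Big|\sum (X_t-p_t)\Big|\le \ell\sqrt k \tag{1}$$

except with probability $2e^{-2\ell^2}$. Suppose (1) holds, and the increments of some coordinate in these rounds have conditional means at most $-\alpha<0$. Then their sum is at most

$$-\alpha k+\ell\sqrt k\le-\frac{\alpha k}2+\frac{\ell^2}{2\alpha}. \tag{2}$$

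If the means are at least $\alpha$, the sum is at least $\alpha k/2-\ell^2/(2\alpha)$.

I will prove part (i) first, by passing to an *announced game*. In each of its rounds nature begins by announcing probabilities $y_1,\dots,y_{m-1}$. The statistician then picks a boundary $j$ and one of its two bins, and $X_t=1$ with probability $y_j$.

**Lemma 1** *Let $G$ be a set of $n$-round histories of forecasts and outcomes. If the statistician can ensure $P(G)\ge v$ in the announced game, then some adjacent rule ensures $P(G)\ge v$ in the original game.*

*Proof.* Let $V=I_G$ on histories of length $n$. On shorter histories put

$$V(h)=\max_j\ \max_{0\le w\le1}\ \min_{x\in\{0,1\}}\ \big[wV(h,j,x)+(1-w)V(h,j+1,x)\big].$$

The maximizers define an adjacent rule that ensures $P(G)\ge V(\emptyset)$. By the minimax theorem for $2\times2$ games, for each $h$ and $j$ there is a $y_j$ with

$$(1-y_j)V(h,i,0)+y_jV(h,i,1)\le V(h)\qquad\text{for } i=j,\ j+1.$$

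If nature announces these numbers, $V$ is a supermartingale whatever the statistician does. Hence $v\le V(\emptyset)$. ∎

Now for the rule in the announced game. Fix a large horizon $n$, and let $\ell=\log n$ and $L=\lceil\ell\rceil^6$. The statistician keeps a pointer to a boundary, initially boundary 1. Each boundary $j$ has a *level* $W_j$, initially $L$, and four counters, initially zero. The counters $u_j^-,u_j^+$ count its *ordinary* forecasts in the lower and upper bin, and $h_j^-,h_j^+$ count its *harvests* in those bins. Its *reserves* are

$$\sigma_j^-=h_j^-+u_{j-1}^+,\qquad \sigma_j^+=h_j^++u_{j+1}^-,$$

where $u_0^+=u_m^-=0$. Write $z_j=y_j-\theta_j$. With the pointer at $j$, she acts as follows.

1. Suppose $z_j>\gamma$ and $j<m-1$. (If $z_j<-\gamma$ and $j>1$, use the mirror image of this step.)
   - (a) If $h_j^++1\le\gamma u_j^+/4$, forecast the upper bin of boundary $j$. This is a *harvest*.
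   - (b) Otherwise, if $z_{j+1}<-\gamma$, forecast bin $j+1$, choosing at random between boundaries $j$ and $j+1$ so that $p_t=M(j+1)$. This is a *free* forecast.
   - (c) Otherwise move the pointer to $j+1$ and begin again.
2. In all other cases make an ordinary forecast at boundary $j$. Let $W=W_j$.
   - (a) If $|z_j|>1/W$, forecast the upper bin when $z_j>0$ and the lower bin when $z_j<0$. This forecast is *truthful*.
   - (b) Otherwise, forecast the upper bin if $\sigma_j^+\ge W$ and at most $W\sigma_j^+/L-1$ upper forecasts have been made under this clause at this boundary and level. Failing that, try the same with $\sigma_j^-$ and the lower bin. These forecasts are *funded*.
   - (c) If neither applies, make a *hedge*. Hedges at a boundary alternate between its two bins. After $W^2$ hedges in each bin at this level, the level is *completed* and $W_j$ is multiplied by $L$.

The mixture in 1(b) exists because $y_{j+1}<M(j+1)<y_j$. The pointer cannot reverse direction within a round, so a forecast is always made. Each boundary uses at most $\ell$ levels.

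**Lemma 2** *Let $a_m<b<1/2$. There are $\epsilon>0$ and $\Lambda_n=n^{o(1)}$ such that, for all large $n$, this rule ensures the following with probability at least $1-1/\log n$:*

$$R_t\le\Lambda_n\sqrt t\ \text{ for all } t\le n,\qquad\text{and}\qquad R_t\le t^b\ \text{ for some } t\in[n^\epsilon,n].$$

*Proof.* I will bound the coordinates, show that luck often clears a boundary, and then show that nature cannot always have a large error waiting elsewhere.

Take as categories the free forecasts in each bin, and the harvests and ordinary forecasts of each boundary in each bin. Take also the truthful forecasts, funded forecasts and hedges of each boundary, bin and level. There are $O(\ell)$ categories. Except with probability $1/n$, inequality (1) holds for all of them and all $k\le n$. Assume that it does.

Consider $D_{j+1}$; the argument for $E_j$ is the mirror image. The forecasts in bin $j+1$ contribute as follows.

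- Harvests from boundary $j$, ordinary forecasts from boundary $j+1$, and free forecasts all have mean increments at most $-\gamma$. By (2) they contribute at most $-\gamma\sigma_j^+/2+3m\ell^2$.
- Harvests from boundary $j+1$ contribute at most $h_{j+1}^-\le\gamma u_{j+1}^-/4\le\gamma\sigma_j^+/4$.
- Reserves never decrease. So if boundary $j$ has made funded upper forecasts at level $W$, then $W\le\sigma_j^+$ and there are at most $W\sigma_j^+/L$ of them. Their mean increments are at most $1/W$, so they contribute at most $\sigma_j^+/L+\ell\sigma_j^+/\sqrt L\le2\sigma_j^+/\ell^2$. Summed over levels, this is at most $\gamma\sigma_j^+/4$.
- Let $S_j^+(W)$ be the contribution of the truthful forecasts and hedges of boundary $j$ at level $W$. By (1) and (2), $S_j^+(W)\le\ell^2W/2+W+\ell W\le\ell^2W$.

The terms in $\sigma_j^+$ cancel. The levels below $W$, together with the term $3m\ell^2$, contribute at most $W$. Define $S_j^-(W)$ for $E_j$ in the same way. Throughout level $W$, including the round that completes it,

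$$D_{j+1}\le W+S_j^+(W)\le2\ell^2W,\qquad E_j\le W+S_j^-(W)\le2\ell^2W. \tag{3}$$

Call a completed level *lucky* if $S_j^+(W)\le-W$ and $S_j^-(W)\le-W$, and *unlucky* otherwise. I claim that, given the history at its start, a level turns out unlucky with probability at most $1-q$, where $q>0$ depends only on $m$. This claim does not assume (1).

Generate each outcome as $I_{U<p_t}$ with a fresh uniform variable $U$. Set aside $W^2$ of these variables for the lower hedges of the level, and $W^2$ more for the upper hedges. If the level is completed, the hedges contribute to $S_j^-(W)$ and $S_j^+(W)$ at most

$$\sum_{k=1}^{W^2}\big(I_{U_k<\theta_j+1/W}-\theta_j\big)\qquad\text{and}\qquad\sum_{k=1}^{W^2}\big(\theta_j-I_{U'_k<\theta_j-1/W}\big)$$

respectively. These sums are independent. Each has mean $W$ and standard deviation of order $W$. By the central limit theorem, both are at most $-2W$ with probability at least some $q_0>0$.

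Now condition on the variables set aside. The running contribution $Z$ of the truthful forecasts to either coordinate has mean increments at most $-1/W$. By Hoeffding's lemma, $e^{8Z/W}$ is a supermartingale. So $Z$ ever reaches $W$ with probability at most $e^{-8}$. The claim follows with $q=q_0(1-2e^{-8})$.

Let $J=\lceil\sqrt\ell\,\rceil$. The chance that some boundary has $J$ consecutive unlucky levels is at most $m\ell(1-q)^J\le1/(2\ell)$. Assume that none does.

Call a round that completes a lucky level of boundary $j$ a *clean time* of $j$. By (3), $E_j\le0$ and $D_{j+1}\le0$ at such a time. Let $\hat W_j$ be the level completed at the latest clean time of $j$, or 1 if there has been none. Then $W_j\le L^J\hat W_j$ and $\hat W_j^2\le t$. With $\Lambda_n=2\ell^2L^J=n^{o(1)}$, inequality (3) gives

$$R_t\le\Lambda_n\max_i\hat W_i\le\Lambda_n\sqrt t. \tag{4}$$

This is the first assertion of the lemma. At a clean time of $j$, the maximum in (4) may be restricted to $i\ne j$.

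A level $W$ is completed by a hedge, in a round when clause 2(b) does not apply. So at the corresponding clean time, for both signs,

$$t\ \ge\ u_j^\pm\ \ge\ \max\{W^2,\ W\sigma_j^\pm/L\}. \tag{5}$$

Indeed, either $\sigma_j^\pm<W$, or more than $W\sigma_j^\pm/L-1$ funded forecasts have been made in that bin.

Suppose now, for a contradiction, that $R_t>t^b$ for all $t\in[n^\epsilon,n]$, where $\epsilon<b/2$ will be chosen below. Define the *height* of a clean time with level $W$ to be $w=\log_nW$. By (4) at $t=n$, some clean time has height at least $b/2$, and by (5) it occurs no earlier than $n^b$. If $m=2$ then $R_t=0$ at that time, and we are done.

For $m\ge3$, choose $\mu$ with $1/(2b)<\mu<\kappa$. Consider a clean time $t\ge n^\epsilon$ of boundary $j$, with height $w$. Let $v$ be the greatest height of an earlier clean time of another boundary, or 0 if there is none. The restricted form of (4) gives

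$$\log_nt\le\frac{v+o(1)}b. \tag{6}$$

In particular $v\ge b\epsilon/2$. So for large $n$, terms that are $o(1)$ can be absorbed by replacing $1/b$ with $2\mu$. By (5),

$$w\le\mu v. \tag{7}$$

Say that an earlier clean time *interferes* with $t$ if it belongs to boundary $j\pm1$, or if it belongs to $j$ and the pointer has since left $j$. Let $W'$ be its level and $w'$ its height. In the first case one reserve of $j$ is at least $W'^2$, by (5) for the neighbor. In the second case the pointer left through clause 1(c), so one reserve is at least $\gamma W'^2/4-1$. Either way, (5) and (6) give

$$w+2w'\le2\mu v. \tag{8}$$

Take $m\ge4$ first, so that $r\ge2$ and $\mu<\sqrt2$. A *record* is a clean time higher than all earlier ones. Divide the records into maximal runs belonging to a single boundary. Let run $k$ belong to $j_k$, let $w_k$ be the height of its last record, and put $w_0=0$. Call the run *late* if $w_k\ge\epsilon$.

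At the last record of a late run $k$ we have $v\le w_{k-1}$. If not, the clean time attaining $v$ comes after the first record of run $k$, and is not itself a record. It is therefore preceded by a record of run $k$ with height $w'\ge v$. That record interferes with the last one, and (8) gives $3v\le2\mu v$, which is false.

By (7), each late run therefore has

$$0<\Delta_k:=\log(w_k/w_{k-1})\le\log\mu.$$

The heights must climb from below $\epsilon$ to at least $b/2$. So there are at least $\log(b/(2\epsilon))/\log\mu$ late runs.

Suppose $k'<k$ are late runs and $|j_k-j_{k'}|\le1$. The last record of run $k'$ interferes with that of run $k$, so $w_k+2w_{k'}\le2\mu w_{k-1}$. The arithmetic–geometric mean inequality gives $2w_kw_{k'}\le\mu^2w_{k-1}^2$, that is,

$$\log2+\Delta_k\le2\log\mu+\sum_{k'<i<k}\Delta_i. \tag{9}$$

Put $\beta=\log2-r\log\mu>0$. If $k-k'\le r-1$, the right side of (9) is at most $r\log\mu<\log2$, which is impossible. But any $r+1$ numbers from $\{1,\dots,m-1\}$ include two that differ by at most one. So among any $r+1$ consecutive late runs, the first and last must be such a pair. For them (9) gives

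$$\Delta_k\le\Delta_{k-1}-\beta.$$

This cannot hold for more than $(\log\mu)/\beta$ consecutive values of $k$. The number of late runs is thus bounded in terms of $r$ and $\mu$ alone, and a small enough $\epsilon$ gives a contradiction.

It remains to treat $m=3$, where $\mu<2$. This time divide all the clean times into maximal runs belonging to one boundary. Let run $k$ end at time $t_k$ with height $w_k$, and call it late if $t_k\ge n^\epsilon$. At the end of a late run, $v=w_{k-1}$. Runs that are not late have height at most $\epsilon/2$. By (7) there are at least $\log(b/\epsilon)/\log\mu$ late runs.

Let $s_k$ be $\log_nu_1^+$ or $\log_nu_2^-$ at time $t_k$, according as run $k$ belongs to boundary 1 or 2. Since $\sigma_1^+\ge u_2^-$ and $\sigma_2^-\ge u_1^+$, inequality (5) gives $s_k\ge s_{k-1}+w_k-o(1)$. If runs $k$ and $k+1$ are late, then $w_k\ge b\epsilon/2$, and (6) at time $t_{k+1}$ yields

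$$0<s_{k+1}\le2\mu(s_k-s_{k-1}).$$

So the ratios $\rho_k=s_k/s_{k-1}$ satisfy $\rho_k>1$ and

$$\rho_{k+1}\le2\mu(1-1/\rho_k)\le\min\{2\mu,\ \mu\rho_k/2\}.$$

Since $\mu/2<1$, this can hold only for a bounded number of consecutive $k$. Again a small $\epsilon$ gives a contradiction. ∎

To finish part (i), it is enough to treat $b<1/2$. Lemma 1 turns Lemma 2 into an adjacent rule for the original game. Run this rule afresh on blocks of lengths $n_1,n_2,\dots$, where $n_1$ is large, $n_{k+1}=n_k^K$, and $K\ge2/(\epsilon b)$ is an integer. The failure probabilities $1/\log n_k$ are summable, so almost surely all but finitely many blocks succeed.

At any time, $R_T$ is at most the sum of the values of $R$ computed within the separate blocks. By time $T$ only $O(\log\log T)$ blocks have begun, and apart from the first their lengths are at most $T^K$. Hence $R_T\le T^{1/2+o(1)}$. At most $n_k^{\epsilon b}$ rounds precede block $k$, so a successful block contains a time with $R_T\le2T^b$. Applying this with a slightly smaller $b$ removes the factor 2 and proves part (i).

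I turn to part (ii). For $\eta>0$ define $\lambda$ by

$$\lambda(1/2-3\eta)=\kappa/2+\eta.$$

Then $\lambda>\kappa$, and $(1/2-3\eta)/\lambda\to a_m$ as $\eta\to0$. Fix $\eta<\min\{1/18,(\kappa-1)/6\}$ so small that $(1/2-3\eta)/\lambda>b$.

Nature visits boundaries in a cycle: $1,3,\dots,2r-1$ if $m\ge4$, and $1,2$ if $m=3$. A visit consists of one or more *attempts*. Each attempt begins when the previous one ends, and has an end time $N$ fixed at its start. The first end time $N_1$ is a large constant. I describe an attempt at boundary $j$ when the next boundary in the cycle is higher. When it is lower, use the mirror image.

Put $g=N^{1/2-3\eta}$. Until $E_j\ge g$, nature plays 1 with probability $\theta_j-N^{-1/2+\eta}$. For the rest of the attempt it plays 1 with probability $\theta_j+N^{-1/2+4\eta}$.

Call the bins other than $j$ and $j+1$ *far*. The *outward* coordinate of a far bin $i$ is $E_i$ if $i<j$ and $D_i$ if $i>j+1$. Its increments have mean at least $\gamma$. At time $N$ nature chooses the next end time $N'$ by the first of these cases that applies.

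- **A.** If some outward coordinate is at least $\sqrt N$, stay at $j$ and take $N'=\lceil N^\lambda\rceil$.
- **B.** If $E_j$ reached $g$ in this attempt, move to the next boundary and take $N'=\lceil N^\lambda\rceil$.
- **C.** Otherwise stay at $j$ and take $N'=\lceil N^{1+3\eta}\rceil$.

I will show by induction that, until a failure occurs, every attempt starts with

$$E_j\ge-g\qquad\text{and}\qquad D_{j+1}\ge-g. \tag{10}$$

This is clear for the first attempt. An attempt *fails* if (1), with $\ell=\log N$, is violated by the uses of some bin over some interval within it. It also fails if bin $j$ is used $k_0=\lceil N^{1-4\eta}\rceil$ times in it without $E_j$ reaching $g$.

The first kind of failure has probability at most $1/N$. For the second, note that until $E_j$ reaches $g$, the outcomes in bin $j$ are an initial segment of an i.i.d. sequence. Their drift over $k_0$ steps is at most $2g$ in size. Given (10), failure requires the centered partial sums to stay below $4g$ for $k_0$ steps. Stop this centered walk when it leaves $(-\sqrt{k_0},4g)$. By optional stopping, it leaves at the bottom with probability $O(g/\sqrt{k_0})$, and its expected exit time is $O(g\sqrt{k_0})$. So the failure probability is $O(g/\sqrt{k_0})=O(N^{-\eta})$.

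End times at least double, so for large $N_1$ the probability of any failure is at most $1/2$. After a failure, nature discards the past and starts again with its clock and all sums set to zero. Almost surely it does this only finitely often. The discarded rounds change $T$ and $R_T$ by bounded amounts, which the strict inequality $(1/2-3\eta)/\lambda>b$ absorbs. So it suffices to carry out the induction and bound $R_t$ below, assuming that no attempt fails.

First I need a bound on the use of far bins. Suppose an attempt ends at $N$ in case B or C, and let $t'$ be the start of any attempt of the same visit. The outward coordinate of a far bin $i$ is at least $-\nu_i(t')$ at time $t'$, and is below $\sqrt N$ at time $N$. By (2) it gains at least $\gamma/2$ per use, less $m\log^2N$ for each of the $O(\log N)$ attempts. Therefore

$$\nu_i(N)=O\big(\nu_i(t')+\sqrt N\big), \tag{11}$$

with a constant depending only on $m$.

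Now take the three cases in turn. Write $g'=N'^{\,1/2-3\eta}$. In cases A and B we have $g'\ge N^{\kappa/2+\eta}$.

In case A, (10) and (1) show that $E_j$ and $D_{j+1}$ end the attempt above $-2N^{1/2+4\eta}\ge-g'$. So (10) holds for the next attempt. During that attempt the large outward coordinate falls by at most $m\log^2N'$, by (2). Hence $R_t\ge\sqrt N/2$ throughout it.

In case B, let the visits so far end at $T_1<\dots<T_k=N$, and put $T_i=0$ for $i\le0$. Then $T_{i+1}\ge T_i^\kappa$. If $m\ge4$, both bins of the new boundary have been far ever since time $T_{k+1-r}$. Applying (11) to each of the at most $r-1$ visits since then, and using $\kappa^r=2$, we find that these bins have been used

$$O\big(T_{k+1-r}+\sqrt N\big)=O\big(N^{\kappa^{1-r}}+\sqrt N\big)=O\big(N^{\kappa/2}\big)$$

times. If $m=3$ the same bound is trivial, since $\kappa=2$. So (10) holds at the new boundary.

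Moreover, after $E_j$ reached $g$ its increments had mean $N^{-1/2+4\eta}$. By (2) it fell by at most $N^{1/2-4\eta}\log^2N\le g/2$. The next attempt is at a higher boundary, where $E_j$ is an outward coordinate. Hence $R_t\ge g/3$ throughout that attempt.

In case C, bin $j$ was used fewer than $k_0$ times. The attempt began at a time that is $o(N)$, so by (11) the far bins were used $o(N)$ times. Thus bin $j+1$ was used at least $N/2$ times, each time adding $N^{-1/2+\eta}$ to $D_{j+1}$ in the mean. By (10), (1) and (2), at time $N$,

$$D_{j+1}\ge N^{1/2+\eta}/5,\qquad E_j\ge-3g-\sqrt{k_0}\,\log N\ge-g'.$$

The last inequality holds because $(1+3\eta)(1/2-3\eta)>1/2-2\eta$ for $\eta<1/18$. So (10) holds again.

In the next attempt, until $E_j$ reaches $g'$, the increments of $D_{j+1}$ have mean $N'^{\,-1/2+\eta}$. By (2) it falls by at most

$$N'^{\,1/2-\eta}\log^2N'=O\big(N^{1/2+\eta/2}\log^2N\big),$$

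so it stays above $g'$. Once $E_j$ reaches $g'$ it stays above $g'/2$, as in case B. Hence $R_t\ge g'/2$ throughout that attempt.

This completes the induction. In all three cases $R_t\ge t^{(1/2-3\eta)/\lambda}/4$ for $N<t\le N'$. The exponent exceeds $b$, which proves part (ii) and completes the proof of Theorem 1.
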